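# A Short Stability Proof for Distributed Kalman Fusion Estimation with Dimensionality Reduction and Communication Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the distributed Kalman fusion estimator (DKFE) of Chen, Ho, Hu and Yu, in which independently and randomly selected components of local Kalman estimates reach a fusion center after constant delays. Their main theorem assumes stabilizability, detectability, linear matrix inequalities (LMIs) and a spectral radius condition. It states that the fusion error covariance and the optimal weights have limits that do not depend on the initial values. A short proof is given here in which no cross-covariance is calculated. Adding the four blocks of the main LMI gives a mean-square contraction, and one elementary lemma, used twice, shows that every local error approaches a stationary process. As in the original statement, which contains its inverse, the limiting joint error covariance must be nonsingular for the fusion step. A counterexample shows that the theorem is false without this requirement. The spectral radius condition turns out to be redundant, and the LMIs of each node are equivalent to one Lyapunov inequality of the size of the state.

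## I. Introduction

In a cyber-physical system, local state estimates often travel to a fusion center (FC) over channels that are narrow and slow. Chen, Ho, Hu and Yu [1] let each sink node send a random subset of the components of its Kalman estimate. The FC replaces missing and late data by predictions, which gives one compensating state estimate (CSE) per node, and combines the CSEs with optimal matrix weights. Updating these weights is expensive. The main result of [1], its Theorem 3, says when they converge and can therefore be replaced by constants.

### A. Related Work

The optimal weights are a function of the joint covariance of the local errors [2]. Covariance intersection needs no cross-covariances and has been applied under communication constraints [3], but it minimizes only an upper bound on the error.

For the optimal estimator considered here, the only convergence proof known to us is the one in [1]. It has three stages:

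1. Six lemmas lead to recursions for all blocks of the joint covariance. Unequal delays $d_i,d_j$ are aligned through the least common multiple of $d_i+1$ and $d_j+1$.
2. The diagonal blocks are treated by a seventh lemma and a Lyapunov–Krasovskii functional.
3. The off-diagonal blocks are treated by passing to the limit in each auxiliary correlation in turn, using the spectral radius condition.

The tools used below are classical. The series for the stationary solution of a linear recursion with random coefficients, and the comparison of other solutions with it, come from the theory of random coefficient autoregressions [4], [5]. Lemma 1 is a mean-square version that allows vanishing perturbations. Setting the delayed state equal to the current state in an LMI, as in Lemma 2, is a familiar device for delay systems. The link between mean-square stability and a Lyapunov inequality for i.i.d. coefficients is also known; see, e.g., [6]. The versions needed here are proved in full.

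### B. Contributions

- Theorems 2 and 3 of [1] are proved by following the errors themselves instead of their covariances. Each node is treated separately, and all cross-covariances then converge by the Cauchy–Schwarz inequality. The whole proof is Appendix A.1–A.4. It uses no result of [1]. The only convergence theorem it quotes is the textbook one for a single Kalman filter, which [1] also quotes.
- For a stabilizable and detectable node, the LMIs of [1] are shown to be equivalent to one $n\times n$ inequality. This inequality implies the spectral radius condition. It is also necessary for the CSE error covariance to have a limit independent of the initial values.
- The nonsingularity of the limiting joint covariance, which is implicit in the statement of [1], is shown to be indispensable.

Section II gives the model and the statement to be proved, and Section III the stability analysis. Two examples follow in Section IV, and Section V concludes. The proofs are collected in the Appendix.

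*Notations:* $\mathrm E$ is expectation, $|\cdot|$ the Euclidean norm, $\rho(\cdot)$ the spectral radius, and $\mathrm{col}\{\cdot\}$ a stacked column. Symmetric matrices are compared in the positive definite or semidefinite order. An empty sum is $0$ and an empty product is $I$.

## II. Problem Formulation

### A. Dimensionality Reduction and Communication Delays

The state $x(t)\in\mathbb R^n$ and the measurements of the $L$ sink nodes satisfy

$$x(t+1)=Ax(t)+w(t),\qquad y_i(t)=C_ix(t)+v_i(t). \tag{1}$$

Here $w,v_1,\dots,v_L$ are independent zero-mean Gaussian white noises with covariances $Q_w\ge0$ and $Q_{v_i}>0$. Node $i$ runs the Kalman filter

$$\hat x_i(t)=\Phi_i(t)\hat x_i(t-1)+K_i(t)y_i(t), \tag{2}$$

where $G_i(t)=I-K_i(t)C_i$ and $\Phi_i(t)=G_i(t)A$. The gains $K_i(t)$ are deterministic and come from the usual Riccati recursion, started at some $P_{ii}(0)\ge0$. As in [1], assume that

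$$(A,\sqrt{Q_w})\text{ is stabilizable and }(A,C_i)\text{ is detectable.} \tag{3}$$

The standard convergence theorem for the Kalman filter [7, Ch. 4] then gives a matrix $K_i$, independent of $P_{ii}(0)$, such that

$$K_i(t)\to K_i,\qquad \rho(\Phi_i)<1,\qquad\text{where } G_i=I-K_iC_i,\quad \Phi_i=G_iA. \tag{4}$$

The convergence proof uses nothing about the gains beyond (4).

At time $t$, node $i$ sends $r_i$ components of $\hat x_i(t)$, with $1\le r_i<n$. They are marked by the ones of a random diagonal $0$–$1$ matrix $H_i(t)$. Each sequence $H_i(\cdot)$ is i.i.d. with arbitrary selection probabilities, and these sequences are independent of one another and of the noises. The packet arrives after $d_i\ge0$ steps. With

$$J_i(t)=A^{d_i}H_i(t-d_i),\qquad B_i(t)=A^{d_i}[I-H_i(t-d_i)]A,$$

the CSE is

$$\hat x_i^{\rm c}(t)=J_i(t)\hat x_i(t-d_i)+B_i(t)\hat x_i^{\rm c}(t-d_i-1). \tag{5}$$

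Let $\tilde x_i=x-\hat x_i$ and $\tilde x_i^{\rm c}=x-\hat x_i^{\rm c}$. By (1),

$$x(t)=J_i(t)x(t-d_i)+B_i(t)x(t-d_i-1)+\zeta_i(t),$$

where

$$\zeta_i(t)=[A^{d_i}-J_i(t)]w(t-d_i-1)+\sum_{k=1}^{d_i}A^{k-1}w(t-k).$$

Thus (1), (2) and (5) give, for $t\ge1$,

$$\tilde x_i(t)=\Phi_i(t)\tilde x_i(t-1)+G_i(t)w(t-1)-K_i(t)v_i(t), \tag{6}$$

$$\tilde x_i^{\rm c}(t)=B_i(t)\tilde x_i^{\rm c}(t-d_i-1)+J_i(t)\tilde x_i(t-d_i)+\zeta_i(t). \tag{7}$$

The randomness that enters at time $t$ is

$$\omega(t)=\big(w(t-1);\ v_i(t),\,H_i(t-d_i),\ i=1,\dots,L\big).$$

This is an i.i.d. sequence, which we may take to be indexed by all integers.

The *initial values* are the matrices $P_{ii}(0)$ and the errors $\tilde x_i(s),\tilde x_i^{\rm c}(s)$ for $-d_i\le s\le0$. These errors may be any square-integrable vectors, with any correlations, that do not anticipate the future. Precisely, let $\mathcal F_t$ be the $\sigma$-field generated by the initial errors and $\{\omega(s):s\le t\}$. We require that $\omega(t)$ be independent of $\mathcal F_{t-1}$ for $t\ge1$. By (6) and (7), both errors at time $t$ are square-integrable and $\mathcal F_t$-measurable.

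### B. Problem of Interest

Let $\Xi(t)$ be the matrix with blocks $\Xi_{ij}(t)=\mathrm E\{\tilde x_i^{\rm c}(t)\tilde x_j^{\rm c}(t)^{\rm T}\}$. It is the joint error covariance when the initial errors have zero mean. Put $I_a=\mathrm{col}\{I_n,\dots,I_n\}$.

The DKFE is $\hat x(t)=\sum_i\Omega_i(t)\hat x_i^{\rm c}(t)$, where the weights minimize the mean-square error subject to $\sum_i\Omega_i(t)=I_n$. For nonsingular $\Xi(t)$, its error covariance and weights are [2]

$$P(t)=(I_a^{\rm T}\Xi^{-1}(t)I_a)^{-1},\qquad [\Omega_1(t),\dots,\Omega_L(t)]=P(t)I_a^{\rm T}\Xi^{-1}(t). \tag{8}$$

To state the conditions of [1], define

$$\mathbf A_i(t)=\begin{bmatrix}B_i(t)&J_i(t)\Phi_i\\0&\Phi_i^{d_i+1}\end{bmatrix},\qquad \bar{\mathbf A}_i=\mathrm E\{\mathbf A_i(t)\},\qquad f_i(D)=\mathrm E\{\mathbf A_i^{\rm T}(t)D\mathbf A_i(t)\}.$$

The LMIs of node $i$ ask for $2n\times2n$ matrices $D_i>0$, $S_i>0$, $X_i$, $Y_i$, $Z_i$ with

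$$\begin{bmatrix}X_i&Y_i\\Y_i^{\rm T}&Z_i\end{bmatrix}\ge0, \tag{9}$$

$$M_i=\begin{bmatrix}-D_i+X_i+Y_i+Y_i^{\rm T}+d_iZ_i+S_i&-Y_i-d_iZ_i\bar{\mathbf A}_i\\-Y_i^{\rm T}-d_i\bar{\mathbf A}_i^{\rm T}Z_i&f_i(D_i)+d_if_i(Z_i)-S_i\end{bmatrix}<0. \tag{10}$$

The spectral radius condition is

$$\rho(\mathrm E\{B_i(t)\})<1. \tag{11}$$

Theorem 3 of [1] assumes (3) and (9)–(11) for every $i$. It asserts that $\Xi(t)$ and $P(t)$ have limits $\Xi$ and $P$ independent of the initial values, and it expresses the steady-state weights through $\Xi^{-1}$. This is the statement to be proved.

**Remark 1.** Since it contains $\Xi^{-1}$, the statement presupposes that $\Xi$ is nonsingular. We make this explicit, and Example 2 shows that the assertion about $P(t)$ can fail otherwise. Also, the steady-state weights are printed in [1] with a leading factor $P^{-1}$. By (8), this is a misprint for $P$.

## III. Stability Analysis for the DKFE

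### A. Stability Condition of Each Local CSE

Call a square-integrable process $z^\circ$ *steady* if

$$z^\circ(t)=\varphi(\omega(t),\omega(t-1),\dots)$$

for one measurable function $\varphi$ and all integers $t$. The law of $z^\circ(t)$ then does not depend on $t$, and a stack of steady processes is steady. Write $z\approx z^\circ$ if $\mathrm E|z(t)-z^\circ(t)|^2\to0$ as $t\to\infty$.

**Lemma 1.** Let $m\ge1$ be an integer and let $u^\circ$ be steady. Let $F(t)$ be a fixed bounded matrix function of $\omega(t)$ with $\mathrm E\{F^{\rm T}(t)RF(t)\}<R$ for some $R>0$. Then there is a steady process $z^\circ$, determined by $m$, $F$ and $u^\circ$ alone, with the following property. If the vectors $z(t)$ are square-integrable and $\mathcal F_t$-measurable, and

$$z(t)=[F(t)+\Delta(t)]z(t-m)+u(t)\qquad(t\ge1) \tag{12}$$

with deterministic matrices $\Delta(t)\to0$ and with $u\approx u^\circ$, then $z\approx z^\circ$.

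*Proof:* Appendix A.1.

The next lemma extracts from the LMIs what is needed to apply Lemma 1 to (7).

**Lemma 2.** If (9) and (10) hold, then

$$\mathrm E\{B_i^{\rm T}(t)R_iB_i(t)\}<R_i\quad\text{for some } n\times n \text{ matrix } R_i>0. \tag{13}$$

*Proof:* Appendix A.2.

**Theorem 1.** Suppose that node $i$ satisfies (3) and (13). Then $\tilde x_i^{\rm c}\approx c_i^\circ$ for a steady process $c_i^\circ$ that does not depend on the initial values. In particular, $\Xi_{ii}(t)$ converges, and its limit does not depend on the initial values.

*Proof:* Appendix A.3.

Together with Lemma 2, this contains Theorem 2 of [1].

### B. Steady-State DKFE

The processes $c_1^\circ,\dots,c_L^\circ$ are functions of the same i.i.d. sequence. They are therefore jointly stationary whatever the delays are, and this gives the main result.

**Theorem 2.** Suppose that every node satisfies (3), together with either (9)–(10) or (13). Then $\Xi(t)$ converges to a matrix $\Xi$ that does not depend on the initial values. If $\Xi$ is nonsingular, then for all initial values $\Xi(t)$ is nonsingular for large $t$, and

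$$P(t)\to P=(I_a^{\rm T}\Xi^{-1}I_a)^{-1}>0, \tag{14}$$

$$[\Omega_1(t),\dots,\Omega_L(t)]\to[\Omega_1,\dots,\Omega_L]=PI_a^{\rm T}\Xi^{-1}. \tag{15}$$

In that case the steady-state DKFE $\hat x_s(t)=\sum_i\Omega_i\hat x_i^{\rm c}(t)$ satisfies $\mathrm E|\hat x(t)-\hat x_s(t)|^2\to0$.

*Proof:* Appendix A.4.

**Remark 2.** Theorem 2 is Theorem 3 of [1] without hypothesis (11). The argument in [1] replaces convergent coefficients by their limits from some finite time on, although in general they only approach those limits. Here the difference is accounted for by the terms $\Delta(t)$ and $u-u^\circ$ of Lemma 1.

**Remark 3.** The matrix $\Xi$ is nonsingular if, for every $i$, the matrix $A^{d_i}$ is nonsingular, $K_i$ has no zero row, and every choice of $r_i$ components has positive probability.

To see this, note from the construction in A.3 that $v_i(t-d_i)$ enters $c_i^\circ(t)$ only through the term $-J_i(t)K_iv_i(t-d_i)$. It does not enter $c_j^\circ(t)$ for $j\ne i$. By independence, $\Xi$ dominates the block diagonal matrix with blocks $\mathrm E\{J_i(t)K_iQ_{v_i}K_i^{\rm T}J_i^{\rm T}(t)\}$. If $\lambda$ lies in the kernel of the $i$th block, then $K_i^{\rm T}H(A^{d_i})^{\rm T}\lambda=0$ for every selection matrix $H$. Since $1\le r_i<n$, these matrices span all diagonal matrices. As $K_i$ has no zero row, $(A^{d_i})^{\rm T}\lambda=0$, and so $\lambda=0$.

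The last result is not needed for Theorem 2. It shows that nothing was lost in passing from the LMIs to (13).

**Theorem 3.** For a node $i$ satisfying (3), the following are equivalent:

(a) The LMIs (9)–(10) are feasible.

(b) Condition (13) holds.

(c) $\Xi_{ii}(t)$ converges to one and the same limit for all initial values.

Each of them implies (11).

*Proof:* Appendix A.5.

**Remark 4.** Define $g_i(R)=\mathrm E\{B_i^{\rm T}(t)RB_i(t)\}$ on symmetric matrices. Then (13) is equivalent to $\rho(g_i)<1$. Indeed, $g_i$ preserves order, so $g_i(R_i)\le q^2R_i$ with $0<q<1$ forces $g_i^k\to0$. The converse is the construction (18) in A.5.

## IV. Examples

**Example 1.** The first example of [1] has

$$A=\begin{bmatrix}1.25&0\\1&1.1\end{bmatrix},\qquad C_1=[0\ \ 1],\qquad Q_w=20I_2,\qquad d_1=0.$$

The first component is sent with probability $\gamma$, and otherwise the second is sent. Writing $R_{jk}$ for the entries of $R$,

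$$g_1(R)=(1-\gamma)R_{11}\begin{bmatrix}1.5625&0\\0&0\end{bmatrix}+\gamma R_{22}\begin{bmatrix}1&1.1\\1.1&1.21\end{bmatrix}.$$

The eigenvalues of $g_1$ are $1.5625(1-\gamma)$, $1.21\gamma$ and $0$. Hence the conditions of Theorem 3 hold exactly when

$$9/25<\gamma<100/121.$$

This explains Table I of [1], where a numerical test on a grid of step $0.1$ succeeds precisely for $\gamma=0.4,\dots,0.8$.

**Example 2.** In this example, (3) and (9)–(11) hold and $\Xi(t)$ is nonsingular for all $t\ge2$, yet the limit of $P(t)$ depends on the initial values. Take $n=L=2$, $d_1=d_2=0$, $\beta=1/2$ and

$$A=\begin{bmatrix}0&1\\0&\beta\end{bmatrix},\quad Q_w=\mathrm{diag}\{1,0\},\quad C_1=[1\ \ 0],\quad C_2=[0\ \ 0],\quad Q_{v_1}=Q_{v_2}=1.$$

Let $H_1(t)=\mathrm{diag}\{0,1\}$ and $H_2(t)=\mathrm{diag}\{1,0\}$ with probability one. The matrices $A$, $B_1$ and $B_2$ are constant with spectral radius below one. So (3) and (13) hold, and Theorem 3 gives (9)–(11).

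Let $x(0)\sim N(0,I_2)$, and call its second component $\theta$. Start from

$$P_{ii}(0)=I_2,\qquad \hat x_1(0)=\hat x_2(0)=\hat x_1^{\rm c}(0)=0,\qquad \hat x_2^{\rm c}(0)=\mathrm{col}\{0,\varepsilon\eta\},$$

where $\eta\sim N(0,1)$ is independent of everything else and $\varepsilon\in\{0,1\}$. With $w_1$ the first component of $w$, the state for $t\ge1$ is

$$x(t)=\mathrm{col}\{\beta^{t-1}\theta+w_1(t-1),\ \beta^t\theta\}.$$

Put $\theta_t=\mathrm E\{\theta\mid y_1(1),\dots,y_1(t)\}$, and let $\nu(t)=y_1(t)-\beta^{t-1}\theta_{t-1}$ be the innovation. Scalar Gaussian regression gives

$$\theta_t=\theta_{t-1}+k_t\nu(t),\qquad k_t=\frac{\beta^{t-1}}{2+\sum_{s=0}^{t-1}\beta^{2s}},\qquad \mathrm E\,\nu^2(t)\to2.$$

The second component of $\hat x_1(t)$ is $\beta^t\theta_t$, and $\hat x_2(t)=0$. Thus (5) gives

$$\hat x_1^{\rm c}(t)=\mathrm{col}\{\beta^{t-1}\theta_{t-1},\ \beta^t\theta_t\},\qquad \hat x_2^{\rm c}(t)=\mathrm{col}\{0,\ \beta^t\varepsilon\eta\}.$$

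Both CSE errors approach $\mathrm{col}\{w_1(t-1),0\}$ in mean square, so $\Xi$ has rank one.

For $t\ge2$, the four components of the two CSE errors span the same space as

$$\theta-\varepsilon\eta,\qquad \theta_{t-1},\qquad \beta^{t-1}\theta+w_1(t-1),\qquad k_t\nu(t)-\varepsilon\eta.$$

Each of these contains an independent variable absent from its predecessors, namely $\theta$, $v_1(t-1)$, $w_1(t-1)$ and $v_1(t)$. Hence $\Xi(t)>0$.

The fusion error equals $\tilde x_2^{\rm c}(t)-\Omega_1(t)[\hat x_1^{\rm c}(t)-\hat x_2^{\rm c}(t)]$, with $\Omega_1(t)$ unconstrained. At the optimum it is the residual of $\tilde x_2^{\rm c}(t)$ after projection onto the span of the two orthogonal variables $\theta_{t-1}$ and $k_t\nu(t)-\varepsilon\eta$. Projections do not increase norms, so in the limit $\tilde x_2^{\rm c}(t)$ may be replaced by $\mathrm{col}\{w_1(t-1),0\}$.

The variable $w_1(t-1)$ is orthogonal to $\theta_{t-1}$ and $\eta$, and $\mathrm E\{w_1(t-1)\nu(t)\}=1$. Its projection therefore has variance

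$$\frac{k_t^2}{k_t^2\,\mathrm E\,\nu^2(t)+\varepsilon^2}.$$

Since $0<k_t\to0$, this tends to $1/2$ if $\varepsilon=0$ and to $0$ if $\varepsilon=1$. Consequently

$$P(t)\to\mathrm{diag}\{1/2,\,0\}\quad(\varepsilon=0),\qquad P(t)\to\mathrm{diag}\{1,\,0\}\quad(\varepsilon=1).$$

So the nonsingularity of $\Xi$ cannot be removed from Theorem 2, or from Theorem 3 of [1].

## V. Conclusions

Under stabilizability and detectability, the LMIs of [1] say exactly that each CSE error recursion is a mean-square contraction in some quadratic norm. Each error then approaches a stationary function of the common noise and selection sequence. The joint covariance therefore converges, and none of its blocks has to be calculated. When its limit is nonsingular, the steady-state DKFE follows by continuity. When the limit is singular, the limiting fusion covariance may depend on the initial values.

## Appendix

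### A.1: Proof of Lemma 1

Use the norm $\|\xi\|=(\mathrm E\{\xi^{\rm T}R\xi\})^{1/2}$, which is equivalent to the mean-square norm. Choose $q\in(0,1)$ with $\mathrm E\{F^{\rm T}(t)RF(t)\}\le q^2R$. Conditioning on $\xi$ gives

$$\|F(t)\xi\|\le q\|\xi\|\qquad\text{whenever $\xi$ is independent of }\omega(t). \tag{16}$$

Define

$$z^\circ(t)=\sum_{k\ge0}F(t)F(t-m)\cdots F(t-(k-1)m)\,u^\circ(t-km). \tag{17}$$

Everything to the right of a factor $F(s)$ depends only on $\omega(s-1),\omega(s-2),\dots$. By (16), the $k$th term has norm at most $q^k\|u^\circ(0)\|$. So the series converges in mean square and almost surely. Its sum is steady and satisfies $z^\circ(t)=F(t)z^\circ(t-m)+u^\circ(t)$.

Subtract this equation from (12). The difference $\delta=z-z^\circ$ satisfies

$$\delta(t)=[F(t)+\Delta(t)]\delta(t-m)+\big\{\Delta(t)z^\circ(t-m)+u(t)-u^\circ(t)\big\}.$$

The term in braces tends to zero in norm, because $\|z^\circ(t)\|$ is constant. The vector $\delta(t-m)$ is $\mathcal F_{t-1}$-measurable, so (16) applies to it. Fix $p\in(q,1)$. For every $\epsilon>0$ and all sufficiently large $t$,

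$$\|\delta(t)\|\le p\|\delta(t-m)\|+\epsilon.$$

Iterating gives $\limsup_t\|\delta(t)\|\le\epsilon/(1-p)$. As $\epsilon$ is arbitrary, $z\approx z^\circ$. ∎

### A.2: Proof of Lemma 2

Omit the index $i$, and add the four blocks of $M$ in (10). The matrices $Y$ and $S$ cancel, leaving

$$0>\begin{bmatrix}I&I\end{bmatrix}M\begin{bmatrix}I\\I\end{bmatrix}=f(D)-D+X+d\,\mathrm E\{(\mathbf A(t)-I)^{\rm T}Z(\mathbf A(t)-I)\}.$$

By (9), $X\ge0$ and $Z\ge0$. Hence $f(D)<D$.

Let $R>0$ be the upper left $n\times n$ block of $D$. The first block column of $\mathbf A(t)$ is $\mathrm{col}\{B(t),0\}$, so the upper left block of $f(D)$ is $\mathrm E\{B^{\rm T}(t)RB(t)\}$. Comparing upper left blocks in $f(D)<D$ gives (13). ∎

### A.3: Proof of Theorem 1

By (4), the matrix $N_i=\sum_{k\ge0}(\Phi_i^{\rm T})^k\Phi_i^k>0$ is well defined, and $\Phi_i^{\rm T}N_i\Phi_i=N_i-I<N_i$. Apply Lemma 1 to (6) with

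$$m=1,\qquad F(t)=\Phi_i,\qquad \Delta(t)=\Phi_i(t)-\Phi_i,\qquad u^\circ(t)=G_iw(t-1)-K_iv_i(t).$$

Here $\Delta(t)\to0$ and $u\approx u^\circ$ because $K_i(t)\to K_i$. We obtain a steady process $e_i^\circ$ with $\tilde x_i\approx e_i^\circ$.

By (13), Lemma 1 also applies to (7), with

$$m=d_i+1,\qquad F(t)=B_i(t),\qquad \Delta(t)=0,\qquad u^\circ(t)=J_i(t)e_i^\circ(t-d_i)+\zeta_i(t).$$

This $u^\circ$ is steady, and $u\approx u^\circ$ because $J_i(t)$ is bounded and $\tilde x_i\approx e_i^\circ$. We obtain a steady process $c_i^\circ$ with $\tilde x_i^{\rm c}\approx c_i^\circ$.

In neither application do $m$, $F$ or $u^\circ$ involve the initial values, so $c_i^\circ$ does not depend on them.

Finally, suppose that $z\approx z^\circ$ with $z^\circ$ steady, and put $\delta=z-z^\circ$. Then

$$zz^{\rm T}-z^\circ z^{\circ\rm T}=\delta\delta^{\rm T}+\delta z^{\circ\rm T}+z^\circ\delta^{\rm T},$$

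so the Cauchy–Schwarz inequality gives $\mathrm E\{z(t)z(t)^{\rm T}\}\to\mathrm E\{z^\circ(0)z^\circ(0)^{\rm T}\}$. Taking $z=\tilde x_i^{\rm c}$ proves the claim about $\Xi_{ii}(t)$. ∎

### A.4: Proof of Theorem 2

By Lemma 2 and Theorem 1,

$$\mathrm{col}\{\tilde x_1^{\rm c},\dots,\tilde x_L^{\rm c}\}\approx c^\circ=\mathrm{col}\{c_1^\circ,\dots,c_L^\circ\},$$

where $c^\circ$ is steady and does not depend on the initial values. The last step of A.3 gives

$$\Xi(t)\to\Xi=\mathrm E\{c^\circ(0)c^\circ(0)^{\rm T}\}.$$

If $\Xi$ is nonsingular, then $\Xi>0$ and $I_a^{\rm T}\Xi^{-1}I_a>0$. The expressions in (8) are then defined and continuous near $\Xi$, which proves (14) and (15).

Both families of weights sum to $I_n$, so

$$\hat x(t)-\hat x_s(t)=\sum_i[\Omega_i-\Omega_i(t)]\,\tilde x_i^{\rm c}(t).$$

This tends to zero in mean square, since $\Omega_i(t)\to\Omega_i$ and $\Xi(t)$ is bounded. ∎

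### A.5: Proof of Theorem 3

Omit the index $i$ where possible, and put $m=d+1$. Lemma 2 gives (a)⇒(b), and Theorem 1 gives (b)⇒(c).

*(c)⇒(b).* Take any initial values. Form a second set by adding to $\tilde x^{\rm c}(0)$ a vector $\xi\sim N(0,I)$ independent of everything else. By (7), this adds $\Pi_k\xi$ to $\tilde x^{\rm c}(km)$, where $\Pi_k=B(km)\cdots B(2m)B(m)$. It therefore adds

$$\mathrm{Tr}\,\mathrm E\{\Pi_k^{\rm T}\Pi_k\}=\mathrm{Tr}\,g^k(I)$$

to $\mathrm{Tr}\,\Xi_{ii}(km)$, with $g$ as in Remark 4. By (c), the positive semidefinite matrices $g^k(I)$ tend to zero. Choose $k$ with $g^k(I)<I$. Then

$$R=\sum_{j=0}^{k-1}g^j(I)>0\qquad\text{satisfies}\qquad g(R)-R=g^k(I)-I<0. \tag{18}$$

*(b)⇒(a).* Let $N=\sum_{k\ge0}(\Phi^{km})^{\rm T}\Phi^{km}$, and put $D=\mathrm{diag}\{R,\kappa N\}$ with $\kappa>0$. Then

$$f(D)-D=\begin{bmatrix}g(R)-R&U\\U^{\rm T}&V-\kappa I\end{bmatrix},$$

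where $U=\mathrm E\{B^{\rm T}RJ\}\Phi$ and $V=\Phi^{\rm T}\mathrm E\{J^{\rm T}RJ\}\Phi$ do not depend on $\kappa$. Since $g(R)<R$, the Schur complement shows that $f(D)<D$ for large $\kappa$. Take $X=Y=Z=0$ and $S=(D+f(D))/2>0$. Then (9) holds, and

$$M=\tfrac12\,\mathrm{diag}\{f(D)-D,\ f(D)-D\}<0.$$

*(b)⇒(11).* With $\bar B=\mathrm E\{B(t)\}$,

$$\bar B^{\rm T}R\bar B=g(R)-\mathrm E\{(B(t)-\bar B)^{\rm T}R(B(t)-\bar B)\}<R.$$

Hence $\rho(\bar B)<1$. ∎
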